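# The limits of degree profiles in random graph matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree profile of a vertex is the multiset of the degrees of its neighbors. Ding, Ma, Wu and Xu showed that comparing degree profiles matches two correlated Erdős–Rényi graphs $G(n,d/n)$ that differ in a fraction $\delta=O(\log^{-2}n)$ of their edges. We study arbitrary estimators that read only the two lists of profiles. For every fixed $\delta\in(0,1)$ there is a threshold at $d=n^{1/(2-\delta)+o(1)}$. Above it the lists determine the entire matching. Below it no estimator, whatever its running time, matches a positive fraction of the vertices. For $\mathrm{polylog}(n)\le d\le n^{1/2-\epsilon}$, every estimator already fails when $\delta\gg1/\log n$.

## 1 Introduction

Graph matching is the task of recovering a hidden correspondence between the vertices of two similar graphs. A common approach summarizes each vertex by a label-free signature and then works with the signatures alone. Ding, Ma, Wu and Xu [DMWX21] used the degree profile as the signature. They proved exact recovery when the average degree is $\Omega(\log^2n)$ and the noise is $O(\log^{-2}n)$. Their algorithms for larger noise, and later ones, use more of the graphs than the profiles.

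We ask how much noise the profiles themselves can withstand. In the terminology of [DMWX21], we allow any use of the first two terms of the iterated degree sequence. In particular, an estimator may decode all profiles jointly, instead of comparing them two at a time.

### 1.1 Correlated Erdős–Rényi model and profile estimators

**Definition 1.** Let $q=d/n$ and $\delta=1-s$. Each pair $\{i,j\}\subset[n]$ independently receives a *color* $A_{ij}B_{ij}\in\{11,10,01,00\}$, the first three with probabilities
$$q_{11}=sq,\qquad q_{10}=q_{01}=\delta q.$$
This defines two graphs $A,B$. The vertices of $B$ are then relabeled by an independent uniform permutation $\pi^*$.

Let $a_u,b_u$ be the degrees before relabeling. The *degree profiles* of $i$ are the vectors $X_i,Y_i$ given by
$$X_{ik}=\#\{u:A_{iu}=1,\ a_u=k\},\qquad Y_{il}=\#\{u:B_{iu}=1,\ b_u=l\}.$$
We observe $X$ and $\tilde Y$, where $\tilde Y_{\pi^*(i)}=Y_i$. A *profile estimator* is any map $\hat\pi:[n]\to[n]$ computed, possibly at random, from $(X,\tilde Y)$ and the parameters. Its accuracy $\mathrm{acc}(\hat\pi)$ is the fraction of $i$ with $\hat\pi(i)=\pi^*(i)$.

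### 1.2 Main results

Throughout, $\epsilon>0$ is fixed, $n$ is large, and
$$\log^{100}n\le d\le \frac{n}{\log^{100}n},\qquad \epsilon\le s\le1-\frac1{\log n},\qquad \theta\triangleq\frac1{1+s}=\frac1{2-\delta}.$$
The exponent 100 is not optimized.

**Theorem 1.**

(i) *If $d\ge n^{\theta+\epsilon}$, then a profile estimator (Algorithm 1) outputs $\pi^*$ with probability $1-n^{-\omega(1)}$.*

(ii) *If $d\le n^{\theta-\epsilon}$, then every profile estimator satisfies*
$$\mathbb E\,\mathrm{acc}(\hat\pi)\le\frac{C_\epsilon}{\delta\log n}.$$

The theorem has three consequences.

- For $d=n^\alpha$ with $1/2<\alpha<1$, the critical noise is exactly $\delta=2-1/\alpha$. There the best accuracy drops from one to zero.
- For $d\le n^{1/2-\epsilon}$, no change of distance, assignment rule or other processing of the profiles improves the noise bound of [DMWX21] by more than a factor $O(\log n)$.
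- The 3-hop algorithm of [DMWX21] tolerates $\delta\asymp\log^{-2}d$ in sparse graphs. When $\log d=o(\sqrt{\log n})$, no profile estimator can do so.

Algorithm 1 does not run in polynomial time. We also do not address noise between $\log^{-2}n$ and $\log^{-1}n$. Our profiles use ordinary degrees, as in the overview and experiments of [DMWX21]. Their proofs use a variant based on "outdegrees", to which part (ii) extends when $d\le n^{1/3}/\log n$ (Remark 2).

### 1.3 Key ideas and techniques for analysis

Suppose a vertex $u$ has an unusual degree $k$ in $A$ and an unusual degree $l$ in $B$. Its common neighbors then show $k$ in one profile and $l$ in the other. So the pair of numbers $(k,l)$ acts as a seed, even if polynomially many vertices have degree $k$. The algorithm searches for a dictionary of such pairs.

The converse must handle two kinds of dependence. Every edge appears in two profiles, and the bins of each profile are defined by the graph itself. We reveal everything outside a block of vertices that share the same two degrees, and expose the block one vertex at a time. We refine the profiles so that the law of the next one can be predicted from earlier profiles of the same graph. This refinement creates small bins, which would leak the matching. We fill those bins with edges that belong to only one graph. What remains is a second moment computation for a single vertex.

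### 1.4 Further related work

Without noise, degree profiles canonically label random graphs [CP08]; see also [GRS22]. With the whole graphs available, exact recovery is possible at logarithmic degree [CK17, WXY22]. Polynomial-time algorithms tolerate noise $(\log\log n)^{-C}$ [MRT21a] and constant noise [MRT21b, MWXY22, DL23, CWY26], but none of them is a profile estimator. We know of no earlier constant-noise guarantee for profile estimators, and of no converse specific to them.

The closest lower bounds are those of Ganassali, Massoulié and Semerjian [GMS22], who diagonalize the likelihood ratio of two correlated trees. They treat one pair of neighborhoods, so their bounds do not constrain joint decoding. In database alignment [CMK18] the rows are independent. Wang and Hu [WH26] study Gaussian databases with unknown cross-covariance, which is analogous to our unknown dictionary.

Using high-degree vertices as anchors goes back to [BES80], and to [DCKG18, DMWX21] in the noisy case. Mutual information converses and cycle expansions of second moments appear in [WXY22, WXY23].

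### 1.5 Notation and organization

Write $L=\log n$. Constants $c,C$ depend only on $\epsilon$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Put
$$p_k=\mathbb P\{a_1=k\},\qquad p_{kl}=\mathbb P\{a_1=k,\ b_1=l\},\qquad \mathcal D=\{k:|k-d|\le L\sqrt d\}.$$
All degrees lie in $\mathcal D$ w.o.p. The Schatten norms $\|\Sigma\|_{2t}=(\mathrm{tr}(\Sigma\Sigma^\top)^t)^{1/2t}$, for integers $t\ge1$, are entrywise monotone on nonnegative matrices. We use the Donsker–Varadhan inequality
$$\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f.\tag{1}$$

Section 2 explains the exponent $\theta$, Section 3 gives the algorithm, and Section 4 contains the proofs. Appendix A has two auxiliary results.

## 2 Warm-up: where the exponent comes from

The following estimates are proved in Appendix A.

**Lemma 1.** *Let $x=(k-d)/\sqrt d$ and $y=(l-d)/\sqrt d$.*

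(a) *For $k\in\mathcal D$ we have $p_k=(1+o(1))(2\pi d)^{-1/2}e^{-x^2/2}$. For all $k,l$,*
$$p_{kl}=\frac{1\pm L^{-8}}{2\pi d\sqrt{1-s^2}}\exp\Big(-\frac{(x+y)^2}{4(1+s)}-\frac{(x-y)^2}{4\delta}\Big)\pm n^{-\omega(1)}.$$

(b) *Let $|U|\le n/L^{100}$. Call the coloring inside $U$ regular if each $u\in U$ has $|U|q_\omega\pm L^{-10}\sqrt d$ edges of each color $\omega\neq00$ inside $U$. The coloring is regular w.o.p., and always if $|U|=O(1)$. Given a regular coloring, the pairs $(a_u,b_u)$, $u\in U$, are independent, with point probabilities $(1\pm L^{-7})p_{kl}\pm n^{-\omega(1)}$.*

(c) *For $1\le z\le n^2$,*
$$\sum_{k,l}p_{kl}\min\Big\{1,\frac1{z\,d\,p_kp_l}\Big\}\le L^3z^{-\theta}.$$

The rest of this section is heuristic and is not used in the proofs. Treat the degrees as fixed labels. The covariance of $X_{ik}$ and $Y_{il}$ is then proportional to the number of vertices with degree pair $(k,l)$. The mean $np_{kl}$ of this table accounts for only $O(1/\delta)$ nats of information per vertex, while matching needs about $\log n$.

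The table is also granular. A vertex with degree pair $(k,l)$ lies in bins of sizes about $np_k$ and $np_l$, and contributes about $\min\{q,\,1/(n^2p_kp_l)\}$ more nats. Lemma 1(c) with $z=n$ puts the total at about $dn^{-\theta}$. The main contribution comes from bins of size about $q^{-1/2}$, so the algorithm uses bins no larger than this.

## 3 Matching algorithm

Let $\tau$ be the largest integer with $\mathbb P\{a_1\ge\tau,\ b_1\ge\tau\}\ge L^3/d$. Call a value *high* if it is at least $\tau$. Put
$$M=2L^3/q,\qquad T=\lceil sL^2/8\rceil.$$
A *dictionary* is a set $D$ of at most $M$ pairs of high values in $[n]$. The score $w_D(i,j)$ is the largest number of pairs $(k,l)\in D$, with distinct $k$'s and distinct $l$'s, such that $X_{ik}\ge1$ and $\tilde Y_{jl}\ge1$.

**Algorithm 1** (Matching via a dictionary of degrees).

*Input:* $X,\tilde Y$. *Output:* a permutation $\hat\pi$, or an error if a step fails.

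1. Find a dictionary $D$ and a permutation $\pi_1$ with $w_D(i,\pi_1(i))\ge T$ for all $i$.
2. Let $\hat D$ consist of the high pairs $(k,l)$ for which at least $sd/2$ indices $i$ have $X_{ik}\ge1$ and $\tilde Y_{\pi_1(i)l}\ge1$.
3. Let $\hat\pi(i)$ be the unique $j$ with $w_{\hat D}(i,j)\ge T$.

**Remark 1** (Time complexity). For a fixed $D$, the scores and $\pi_1$ are found by bipartite matching. Enumerating $D$ gives total time $\exp(O(nL^4/d))$. This is quasi-polynomial when $d\ge n/\mathrm{polylog}(n)$.

**Theorem 2** (Performance guarantee of Algorithm 1). *If $d\ge n^{\theta+\epsilon}$, then $\hat\pi=\pi^*$ w.o.p.*

## 4 Analysis

### 4.1 Proof of Theorem 2

The argument covers every possible choice in Step 1, so we may take $\pi^*$ to be the identity. Since $d\ge n^{1/2+\epsilon}$, we have $M\le\sqrt n=o(d)$.

By Lemma 1(a), both degrees of a vertex exceed $d+\sqrt{(1+\epsilon)dL}$ with probability at least $cL^{-2}n^{-\theta(1+\epsilon)}\gg L^3/d$. Hence $\tau$ is at least this value, and
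$$np_k\le Cq^{-1/2}n^{-\epsilon/2}\qquad\text{for }k\ge\tau-2.$$
The same lemma gives $\mathbb P\{a_1,b_1\ge\tau+t\}=(1+o(1))L^3/d$ for $|t|\le2$.

Put $N=q^{-1/2}/L$, so that $MN^2=2L/q^2$. By Chernoff bounds and Lemma 8, the following event $\Omega$ holds w.o.p.

- All degrees lie in $\mathcal D$, and every vertex has at least $0.9sd$ edges of color 11.
- For $u\ne v$, at most $2nq^2+L^2$ vertices $i$ have $A_{iu}=B_{iv}=1$.
- In each graph, each $k\ge\tau-2$ is the degree of at most $N$ vertices.
- At most $M$ vertices have both degrees at least $\tau-2$, and at least $M/3$ have both at least $\tau+1$.

On $\Omega$, the set $D^*=\{(a_u,b_u):a_u,b_u\ge\tau\}$ is a dictionary.

**Lemma 2** (True pairs). *W.o.p., $w_{D^*}(i,i)\ge T$ for all $i$.*

*Proof.* Delete $i$. On $\Omega$, the remaining graphs have at least $L^3/(2q)$ vertices with both degrees high, and at most $2N$ vertices of any given degree $k\ge\tau-1$. Condition on any remaining graphs with these properties.

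W.o.p., $i$ is joined in color 11 to at least $sL^3/4$ of the doubly high vertices. For high $k$, each of $X_{ik},Y_{ik}$ exceeds $L$ with probability at most $(2Nq)^L=n^{-\omega(1)}$. A greedy choice therefore gives at least $sL^2/8$ of these neighbors with distinct $A$-degrees and distinct $B$-degrees. ∎

For a set $\mathcal P$ of ordered vertex pairs and $i\neq j$, let $\mathcal W_{ij}(\mathcal P)$ be the following event. There are $T-4$ pairs $(u,v)\in\mathcal P$, with distinct $u$'s and distinct $v$'s, all outside $\{i,j\}$, such that $A_{iu}=B_{jv}=1$. This event depends only on the edges at $i$ and $j$.

**Lemma 3** (Fake pairs). *If $\mathcal P$ is fixed and $|\mathcal P|\le100L/q^2$, then $\mathbb P\{\mathcal W_{ij}(\mathcal P)\}\le e^{-T}$.*

*Proof.* The probability is at most $\binom{|\mathcal P|}{T-4}q^{2(T-4)}\le(100eL/(T-4))^{T-4}$. ∎

*Proof of Theorem 2.* We work on $\Omega$. By Lemma 2, Step 1 finds some pair $(D,\pi_1)$.

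**Step 1.** Let $\mathcal P=\{(u,v):(a_u,b_v)\in D\}$, so $|\mathcal P|\le MN^2$. This set is determined by $D$ and by the high vertices with their degrees. Each graph has at most $|\mathcal D|N\le3\sqrt n$ high vertices. Hence $\mathcal P$ belongs to a deterministic family of $n^{C\sqrt n}$ sets of size at most $MN^2$.

Suppose $\pi_1$ makes at least $h=\lceil\sqrt n\rceil$ errors. Then $\mathcal W_{ij}(\mathcal P)$ holds for $h$ pairs $(i,j)$ with distinct $i$'s and distinct $j$'s. Each edge influences at most four of these events. By Lemmas 3 and 8, this has probability at most
$$n^{C\sqrt n+2h}e^{-Th/4}=n^{-\omega(1)}.$$

**Step 2.** For high $k,l$, count the $i$ with $X_{ik}\ge1$ and $Y_{il}\ge1$. The count is at least $0.9sd$ if $(k,l)\in D^*$. Otherwise it is at most $N^2(2nq^2+L^2)=o(d)$. Using $\pi_1$ instead of the identity changes it by at most $h=o(d)$. Thus $\hat D=D^*$.

**Step 3.** Fix $i\ne j$, delete both, and let $a^0,b^0$ be the remaining degrees. Let $\mathcal P$ consist of the pairs $(u,v)$ for which some remaining vertex $w$ satisfies
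$$a^0_u,\,b^0_v,\,a^0_w,\,b^0_w\ge\tau-2,\qquad |a^0_u-a^0_w|\le2,\qquad|b^0_v-b^0_w|\le2.$$
This set is independent of the edges at $i$ and $j$. On $\Omega$ it has size at most $49MN^2\le100L/q^2$.

Suppose $w_{D^*}(i,j)\ge T$. Discard the at most four dictionary pairs that come from $i$ or $j$ or are witnessed by them. The remaining pairs show that $\mathcal W_{ij}(\mathcal P)$ holds. Lemma 3, a union bound over $i\ne j$, and Lemma 2 finish the proof. ∎

### 4.2 Proof of Theorem 1(ii)

The logical order is
$$\text{Lemmas 5, 6, 7}\ \Longrightarrow\ \text{Lemma 4}\ \Longrightarrow\ \text{Theorem 1(ii)}.$$

Assume $d\le n^{\theta-\epsilon}$, and set
$$\eta=\epsilon/20,\qquad J=\lceil13/\eta\rceil,\qquad N_0=n^{3\eta}.$$
Partition $[n]$ deterministically into $\lceil n^\eta\rceil$ *groups* whose sizes differ by at most one. Call a degree pair $g$ *frequent* if $p_g\ge n^{-\eta}/d$. Fix a group $V$ and a frequent $g$, and define the *block*
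$$S=\{i\in V:(a_i,b_i)=g\},\qquad m=|S|,\qquad\bar m=\mathbb Em=|V|p_g.$$
By Lemma 1(a),
$$\tfrac12n^{1-2\eta}\le\bar md\le Ln^{1-\eta}.\tag{2}$$
By Lemma 1(b) with $U=V$, we have $n^{\epsilon/2}\le\bar m/2\le m\le2\bar m$ w.o.p.

The vertices of $S$ are called *rows* and are numbered $1,\dots,m$ in increasing order. All other vertices are *columns*. An *entry* is a row–column pair whose color is not 00. It is an $A$-entry if it is an edge of $A$, and likewise for $B$.

Let $\mathcal G$ record $S$, all colors between columns, and the number of entries of each color in each column.

**Lemma 4** (Information in a block).
$$I(X_S;Y_S\mid\mathcal G)\le C\bar m\big(\delta^{-1}+(dp_g)^{-1/2}\big).$$

*Proof of Theorem 1(ii).* Condition on $\mathcal G$ and on $\pi^*$ outside $S$. All rows have the same two degrees, so $\mathcal G$ determines every degree and both profiles of every column. The only observations still random are $X_S$ and $\tilde Y_{\pi^*(S)}$.

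The bijection $\pi=\pi^*|_S$ is uniform and independent of the graphs. The rows are exchangeable, so $\pi$ is also independent of $\tilde Y$. Conditionally, therefore,
$$I(\pi;X,\tilde Y)=I(\pi;X\mid\tilde Y)\le I(\pi,\tilde Y;X)=I(X_S;Y_S).$$

Let $F$ be the number of correctly matched rows. If $\pi$ were independent of $\hat\pi$, we would have $\mathbb E\binom Ft\le1/t!$, and hence $\mathbb E\,m^F\le e^m$. So (1) gives
$$\mathbb E[F\log m]\le I(X_S;Y_S\mid\mathcal G)+\bar m.$$

Infrequent pairs have total probability at most $|\mathcal D|^2n^{-\eta}/d+n^{-\omega(1)}$. Summing over all blocks and applying Lemma 4,
$$\mathbb E\,\mathrm{acc}(\hat\pi)\le\frac CL\Big(\frac1\delta+\sum_{g\text{ frequent}}\sqrt{p_g/d}\Big)+n^{-\eta/2}.$$
The last sum is at most $C\delta^{-1/4}$ by Lemma 1(a). ∎

**Remark 2** (Outdegrees). The outdegree profile of $i$ replaces the degree of each neighbor $u$ by the number of neighbors of $u$ outside the closed neighborhood of $i$. Let $\mathcal T$ list the colored triangles of $A\cup B$ that meet $S$.

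The outdegree profiles of the columns are functions of $(\mathcal G,\mathcal T)$ and are invariant under permuting the rows, so we may condition on them too. Those of the rows are functions of $(\mathcal G,\mathcal T,X_S)$ and of $(\mathcal G,\mathcal T,Y_S)$. The mutual information thus grows by at most $2H(\mathcal T)\le CL(1+\bar md^3/n)$, by Lemma 1(b). This is $o(\bar m)$ when $d\le n^{1/3}/L$.

### 4.3 Proof of Lemma 4

We first construct the exposure process, then state three lemmas about it.

**The free measure.** Give each vertex an independent *mark*. The mark is "plain" with probability $1/2$ and "absorbing" with probability $1/4$. Otherwise it is a uniform pair $(h,j)$ with $0\le h\le\lceil\log_2n\rceil$ and $2\le j\le J$. Also draw a uniform ordering of the vertices. Let $\mathcal F$ consist of $\mathcal G$, the colors inside $S$, the marks and the ordering.

Given $\mathcal F$, let $Q$ be the law under which the columns independently arrange their entries uniformly among the rows. The true conditional law is $Q(\cdot\mid\mathcal E)$. Here $\mathcal E=\bigcap_r\mathcal E_r$, and $\mathcal E_r$ is the event that row $r$ has degree pair $g$.

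**Artificial columns.** A *single* is a column with exactly one entry. An *absorber* is a single of color 10 or 01 that is marked absorbing.

For each $k,h,j$, put $R=\min\{2^h,m\}$. Process the singles of color 10 with $A$-degree $k$ and mark $(h,j)$ as follows.

1. Disclose the row of each one whose row is not in $[R]$.
2. Cut the rest into consecutive $j$-tuples in the random ordering, and disclose the rows of the leftovers.
3. If a tuple occupies $j$ distinct rows, merge it into one *artificial column* with $j$ entries, label $a_u=k$ and *scale* $R$. Otherwise disclose its rows.

Disclosed columns are deleted. Let $\Pi_A$ be the record of disclosures and merges. Define $\Pi_B$ in the same way from the singles of color 01.

Under $Q$, the records $\Pi_A$ and $\Pi_B$ are independent. Given both, all remaining columns are independent, and an artificial column is a uniform $j$-subset of $[R]$.

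**Exposing the rows.** Expose the rows in the order $m,m-1,\dots,1$. Let $\mathcal F_r$ consist of $\mathcal F$, $\Pi_A$, $\Pi_B$ and the rows with index greater than $r$. At time $r$, the *active* columns are the remaining original columns and the artificial columns of scale at least $r$. Let $j_u$ and $j'_u$ count the $A$-entries and $B$-entries of $u$ in rows $[r]$.

Let $P_r$ be the true law of row $r$ given $\mathcal F_r$, and let $Q_r$ be its law under $Q$. Under $Q_r$, the pairs $(A_{ru},B_{ru})$ are independent over active $u$, with means $j_u/r$ and $j'_u/r$.

For an original column $u$, write $u\sim i$ if it has an entry in row $i$. Put
$$\psi_r(u)=\min\Big\{1,\frac1{rd^2p_{a_u}p_{b_u}}\Big\},\qquad\Psi_r=\sum_{u\sim r}\psi_r(u)+\frac1r\sum_{i\le r}\sum_{u\sim i}\psi_r(u).$$
Call $u$ *rare* if $\psi_r(u)=1$. Obtain $\tilde Q_r$ from $Q_r$ by making $A_{ru}$ and $B_{ru}$ independent, with the same marginals, for rare $u$. Obtain $Q^0_r$ by doing so for all $u$.

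Partition the active non-absorbers as follows. Whenever $j\ge1$ and $rdp_k\ge N_0$, the columns with $(a_u,j_u)=(k,j)$ form one class. Every other column is a class by itself. Call this partition $\mathcal A$, and define $\mathcal B$ likewise from $(b_u,j'_u)$. The *class sums* are the sums of $A_{ru}$ over the classes of $\mathcal A$ and of $B_{ru}$ over the classes of $\mathcal B$. Finally, define:

- $\chi_r=\mathbb E_{\tilde Q_r}\Lambda_r$, where $\Lambda_r$ is the likelihood ratio of the class sums under $\tilde Q_r$ against $Q^0_r$;
- $\Gamma_r=\log(dQ_r/d\tilde Q_r)$, evaluated at row $r$;
- $\kappa_r$, the largest point probability under $Q_r$ of the pair formed by the numbers of $A$-entries and $B$-entries that row $r$ has in absorbers.

**Lemma 5** (Reduction to one row).
$$I(X_S;Y_S\mid\mathcal G)\le o(\bar m)+2\bar m\log\frac e{p_g}+\mathbb E\sum_{r\le m}\big(2\log\kappa_r+2\Gamma_r+\log\chi_r\big).$$

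**Lemma 6** (Class sizes). *For each $r\le n$, $\mathbb E[\Psi_r\mathbf 1_{r\le m}]\le CL^3d(rd)^{-\theta}$. Moreover, with probability at least $1-n^{-10}$, we have $m\le2\bar m$, no column has more than $J$ entries, and the following hold for all $r\le m$ and all $k,l$, also with $A$ and $B$ exchanged. Only columns with an entry in $[r]$ are counted.*

(a) *There are at least $c\delta rd$ absorbers of color 10.*

(b) *Suppose $rdp_k\ge N_0$. At most $3rdp_k$ original columns have $a_u=k$. At least $(1-L^{-4})s\,rdp_k$ of them are singles of color 11, and at least $0.4\delta\,rdp_k$ are plain singles of color 10. For $2\le j\le\min\{J,r\}$, at least $L^{-3}rdp_k$ active artificial columns have $(a_u,j_u)=(k,j)$.*

(c) *Call $(k,l)$ heavy if $rdp_{kl}\ge N_0$, and consider the original columns with degree pair $(k,l)$. If the pair is heavy, at most $(1+L^{-4})s\,rdp_{kl}$ of them are singles of color 11, and at most $L^{-10}rdp_{kl}$ are not singles. Otherwise there are at most $4N_0$ of them.*

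**Lemma 7** (Second moment). *Let $(\alpha_u,\beta_u)_{u\in U}$, with $|U|\le n$, be independent pairs of Bernoulli variables. Suppose $\alpha_u$ is independent of $\beta_u$ for $u\notin U_*$. Let $\mathcal A$ and $\mathcal B$ be partitions of $U$ on whose classes $\mathbb E\alpha_u$ and $\mathbb E\beta_u$, respectively, are constant. Suppose every class $K$ is a singleton or satisfies $|K|\ge L^{20}$ and $|K\setminus U_*|\ge L^{-4}|K|$.*

*Let $P$ be the joint law of the two vectors of class sums, and put*
$$\chi=\sum_{x,y}\frac{P(x,y)^2}{P(x)P(y)},\qquad\Sigma_{KK'}=\frac{|K\cap K'\cap U_*|}{\sqrt{|K||K'|}}\quad(K\in\mathcal A,\ K'\in\mathcal B).$$
*Then*
$$\log\chi\le1+\sum_{t\ge1}\frac1t\big\|(1+L^{-5})\Sigma\big\|_{2t}^{2t}\qquad\text{and}\qquad\log\chi\le1+L^5\|\Sigma\|_F^2.$$

*Proof of Lemma 4.* We always have $\kappa_r\le1$, $\Gamma_r\le nL$ and $\chi_r\le2^n$. So the complement of the event in Lemma 6 contributes at most $o(1)$ to Lemma 5. We bound the three terms on that event.

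**The term $\kappa_r$.** For $r\ge2$, the two absorber counts are independent binomials of variance at least $c\delta d$. Hence $\kappa_r\le C/(\delta d)$.

**The term $\Gamma_r$.** The likelihood ratio at a rare column is at most the reciprocal of the $Q_r$-probability of the observed value of $A_{ru}$. Its logarithm is at most $L$ if $A_{ru}=1$. Otherwise it is at most $\log\frac r{r-j_u}\le j_u(j_u+1)/r$. Hence $\Gamma_r\le L\Psi_r$.

**The term $\chi_r$.** Let $U_*$ be the non-rare original columns with $j_u,j'_u\ge1$. By Lemma 6(b), Lemma 7 applies to $\tilde Q_r$. Write $\Sigma=\Sigma_1+\Sigma_2+\Sigma_3$. The three parts count the singles with heavy degree pair, the non-singles with heavy degree pair, and the remaining columns of $U_*$.

Let $\Sigma_0=(p_{kl}/\sqrt{p_kp_l})_{k,l}$ and $\rho=(s-q)/(1-q)\in[0,s]$. The normalized elementary symmetric polynomials in the standardized edges at a vertex form an orthonormal basis for the functions of its degree. In these bases $\Sigma_0$ is diagonal, with entries $1,\rho,\rho^2,\dots$. Thus
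$$1\le\|\Sigma_0\|_{2t}^{2t}\le(1-s^{2t})^{-1},\qquad\|\Sigma_0\|_F^2\le L.$$

The matrix $\Sigma_1$ is supported on classes with $j=j'=1$. By Lemma 6(b) and (c),
$$0\le\Sigma_1\le(1-\delta/4)\Sigma_0\ \text{ entrywise},\qquad\|\Sigma_2\|_F\le L^{-7}\|\Sigma_0\|_F\le L^{-6}.$$
For $u\in U_*$, its $\mathcal A$-class has size at least $rdp_{a_u}/N_0$, whether or not it is a singleton. The same holds for $\mathcal B$. Therefore
$$\|\Sigma_3\|_F^2\le\sum_{u\in U_*}\frac{4N_0\cdot N_0^2}{(rd)^2p_{a_u}p_{b_u}}=\frac{4N_0^3}r\sum_{u\in U_*}\psi_r(u)\le4N_0^3\Psi_r.$$

Suppose $\|\Sigma_3\|_F\le L^{-2}$. Then $\|(1+L^{-5})\Sigma\|_{2t}\le\lambda\|\Sigma_0\|_{2t}$ with $\lambda=1-\delta/5\ge s$. The first bound of Lemma 7 gives
$$\log\chi_r\le1+\sum_t\frac{\lambda^{2t}}{t(1-\lambda^{2t})}\le1+\sum_t\frac1{2t^2\log(1/\lambda)}\le\frac C\delta.$$
Otherwise the second bound gives $\log\chi_r\le L^{11}\|\Sigma_3\|_F^2$. In both cases,
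$$2\Gamma_r+\log\chi_r\le C/\delta+n^{10\eta}\Psi_r.$$

**Summation.** By Lemma 6, (2) and $1-\theta\ge\epsilon/2$,
$$n^{10\eta}\sum_{r\le2\bar m}\mathbb E[\Psi_r\mathbf 1_{r\le m}]\le n^{11\eta}\,\bar m\,d(\bar md)^{-\theta}\le2\bar m\,n^{13\eta}\,dn^{-\theta}=o(\bar m).$$
This is the step that uses $d\le n^{\theta-\epsilon}$ in full. Lemma 5 now yields
$$I(X_S;Y_S\mid\mathcal G)\le2\bar m\log\frac C{\delta dp_g}+\frac{C\bar m}\delta,$$
and $\log x\le\sqrt x$ completes the proof. ∎

### 4.4 Proof of Lemmas 5, 6 and 7

*Proof of Lemma 5.* By Lemma 1(b) and (2), the expected number of edges inside $S$ is at most $8q\bar m^2\le\bar mn^{-\eta/2}$. The colors inside $S$ therefore have entropy $o(\bar m)$ given $\mathcal G$. So
$$I(X_S;Y_S\mid\mathcal G)\le I(X_S;Y_S\mid\mathcal F)+o(\bar m).$$

**The cost of conditioning on $\mathcal E$.** For a deterministic $S_0\subset V$, define the data $\mathcal F$ with $S_0$ in place of $S$. Let $\zeta$ be the conditional probability of $\{S=S_0\}$ given these data. They determine all degrees outside $S_0$, so $\zeta=Q(\mathcal E)$ on $\{S=S_0\}$. By concavity,
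$$\mathbb E\Big[\mathbf 1_{S=S_0}\log\frac1{Q(\mathcal E)}\Big]=\mathbb E\Big[\zeta\log\frac1\zeta\Big]\le\mathbb P\{S=S_0\}\log\frac1{\mathbb P\{S=S_0\}}.$$
Let $\Delta$ be the expected divergence of the true law of $(\Pi_A,\Pi_B)$ given $\mathcal F$ from its law under $Q$. Summing over $S_0$ and using the chain rule,
$$\Delta+\mathbb E\sum_r\mathrm{KL}(P_r\|Q_r)\le\mathbb E\log\frac1{Q(\mathcal E)}\le H(S)\le\bar m\log\frac e{p_g}.\tag{3}$$
The last step is subadditivity of entropy over the vertices of $V$.

**Refined profiles.** For $j\ge1$, let $N_r(k,j)$ count the active columns with $(a_u,j_u)=(k,j)$ at time $r$. Let $\hat X_r(k,j)$ count those with $A_{ru}=1$. Under $Q_r$, the law of $\hat X_r$ is
$$\nu_r=\bigotimes_{k,j}\mathrm{Bin}\big(N_r(k,j),\,j/r\big).$$
Apart from newly active artificial columns, which $\Pi_A$ records,
$$N_{r-1}(k,j)=N_r(k,j)-\hat X_r(k,j)+\hat X_r(k,j+1).$$
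Hence $\nu_r$ is a function of $\mathcal F$, $\Pi_A$ and $(\hat X_i)_{i>r}$ alone.

The profiles $X_S$ are a function of $(\mathcal F,\Pi_A,\hat X)$. The constraint on the $A$-degree of row $r$ fixes the total of $\hat X_r$ at a value determined by $(\mathcal F,\Pi_A)$. Define $\hat Y_r$ and $\nu'_r$ symmetrically.

Given $\mathcal F$, define a reference law for $(\Pi_A,\hat X)$. Draw $\Pi_A$ as under $Q$, and then draw each $\hat X_r$ from $\nu_r$ conditioned on its required total (arbitrarily, if that total is impossible). Define a reference law for $(\Pi_B,\hat Y)$ in the same way.

Mutual information is at most the divergence from any product law. The chain rule and convexity therefore give
$$I(X_S;Y_S\mid\mathcal F)\le\Delta+\mathbb E\sum_r\Big[\mathrm{KL}\big(P_r^{\hat X_r,\hat Y_r}\,\|\,\nu_r\otimes\nu'_r\big)+\log Q_r^0(\mathcal E_r)\Big].\tag{4}$$
Superscripts denote induced laws. We used that $\nu_r\otimes\nu'_r$ is the law of $(\hat X_r,\hat Y_r)$ under $Q^0_r$.

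**One row.** Let $Z$ consist of the class sums and the entries of row $r$ in absorbers. It determines $(\hat X_r,\hat Y_r)$. Under both $\tilde Q_r$ and $Q^0_r$, the absorbers have the same law and are independent of the other columns. So the likelihood ratio of $Z$ is $\Lambda_r$. Conditioning on the non-absorbers gives
$$Q^0_r(\mathcal E_r)\le\kappa_r,\qquad\mathbb E_{\tilde Q_r}[\Lambda_r\mathbf 1_{\mathcal E_r}]\le\kappa_r\chi_r.$$
The law $P_r$ is supported on $\mathcal E_r$. By data processing and (1), the divergence in (4) is at most
$$\mathrm{KL}(P_r^Z\|\tilde Q_r^Z)+\mathbb E_{P_r}\log\Lambda_r\le2\,\mathrm{KL}(P_r\|\tilde Q_r)+\log(\kappa_r\chi_r).$$
Finally, $\mathrm{KL}(P_r\|\tilde Q_r)=\mathrm{KL}(P_r\|Q_r)+\mathbb E_{P_r}\Gamma_r$. Substitute into (4) and use (3). ∎

*Proof of Lemma 6.*

**Entries.** By Lemma 1(b), a given vertex is joined to $J$ given vertices of $V$, all lying in $S$, with probability at most $(2q)^J(2p_g)^J$. By (2), some column has $J$ or more entries with probability at most $n(4q\bar m)^J\le n^{-11}$.

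Fix $i\in V$. Condition on the colors inside $V$, the colors between $V\setminus\{i\}$ and $V^c$, and the number of edges of each color from $i$ to $V^c$. This determines $S$, and leaves the neighborhood of $i$ in $V^c$ uniform given its size.

W.o.p. the rows other than $i$ cover at most $6Ln^{1-\eta}$ columns, and $i$ has at most $Cdn^{-\eta}+L^2$ edges inside $V$. By the hypergeometric tail bound, w.o.p. all but $dL^{-30}$ edges of each row go to singles. Each row then has $(1\pm L^{-20})nq_\omega$ singles of each color $\omega\neq00$. The marks are independent, so (a) follows.

**Degrees of columns.** Fix a group $V'$, possibly equal to $V$. Condition on a regular coloring inside $V\cup V'$ and on $S$. This determines the entries of the columns in $V'$. By Lemma 1(b), their degree pairs remain independent, with those in $V$ conditioned to differ from $g=(k_0,l_0)$. By Lemma 1(a), $p_g\le L^{-10}\min\{p_{k_0},p_{l_0}\}$.

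Up to additive errors $n^{-\omega(1)}$, each such column therefore has joint point probabilities at most $(1+L^{-6})p_{kl}$, and marginal point probabilities $(1\pm L^{-6})p_k$. Every row has at most $3d$ entries w.o.p. So Lemma 1(c) with $z=rd$ gives the bound on $\Psi_r$.

Let $W$ be a set of original columns such that whether $u\in W$ is determined by $S$ and the entries of $u$. Apply Chernoff's bound in each group and sum over groups. W.o.p.,
$$\begin{aligned}\#\{u\in W:a_u=k\}&=(1\pm L^{-5})|W|p_k\pm n^{2\eta},\\ \#\{u\in W:(a_u,b_u)=(k,l)\}&\le(1+L^{-5})|W|p_{kl}+n^{2\eta}.\end{aligned}\tag{5}$$
For every interval of rows, apply (5) to the columns with an entry in it, to the non-singles among them, and to the singles of each color among them. Note that $n^{2\eta}=n^{-\eta}N_0$. With Chernoff's bound for the marks, this proves (c) and the claims in (b) about original columns.

**Artificial columns.** Fix $r,k,j$ as in (b). Let $h$ be minimal with $2^h\ge r$, so that $r\le R<2r$. Split $[r]$ into $j$ intervals of length at least $r/(2J)$. Consider the singles of color 10 with $A$-degree $k$ and mark $(h,j)$. By (5), w.o.p. each of these intervals, and also $[R]$, contains $\Theta(\delta rdp_k/L)$ of them.

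Given the graphs and the marks, each tuple thus has probability at least $c$ of having one member in each interval. The number of such tuples changes by at most two under a transposition of the ordering of these singles. By the Azuma–Hoeffding inequality, it is at least $c\delta rdp_k/L\ge L^{-3}rdp_k$ w.o.p. Each such tuple becomes an artificial column that is active at time $r$ and has $j_u=j$. ∎

*Proof of Lemma 7.*

**Orthogonal expansion.** Let $\bar\alpha_u$ be the standardized variables. For $\mathbf x=(x_K)_{K\in\mathcal A}$ put $\binom{\mathcal A}{\mathbf x}=\prod_K\binom{|K|}{x_K}$. The functions
$$\binom{\mathcal A}{\mathbf x}^{-1/2}\sum_{W:\ |W\cap K|=x_K\ \forall K}\ \prod_{u\in W}\bar\alpha_u,$$
with $x_K=0$ on classes where $\alpha_u$ is deterministic, form an orthonormal basis for the functions of the $\mathcal A$-class sums. The same holds for $\mathcal B$.

By Parseval's identity, $\chi$ is the sum of the squared correlations between the two bases. Since $|\mathbb E\bar\alpha_u\bar\beta_u|\le\mathbf 1_{u\in U_*}$,
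$$\chi\le\chi_*\triangleq\sum_{\mathbf x,\mathbf y}\frac{n(\mathbf x,\mathbf y)^2}{\binom{\mathcal A}{\mathbf x}\binom{\mathcal B}{\mathbf y}}.$$
Here $n(\mathbf x,\mathbf y)$ counts the sets $W\subset U_*$ whose intersections with the classes have sizes $\mathbf x$ and $\mathbf y$.

**Removing large indices.** Let $\sigma,\sigma'$ be independent uniform permutations preserving each class of $\mathcal A$ and of $\mathcal B$, respectively. Then
$$\chi_*=\mathbb E\,\#\{W\subset U_*:\sigma W=\sigma'W\subset U_*\}.$$
View $\sigma$ and $\sigma'$ as perfect matchings between two copies of $U$. Their union is a disjoint union of cycles. Call a cycle or path *clean* if all its vertices lie in $U_*$. The sets $W$ above correspond to collections of clean cycles.

Fix a non-singleton class $K\in\mathcal A$, and condition on $\sigma'$ and on $\sigma$ outside $K$. This leaves cycles that avoid $K$, and $|K|$ paths, of which at most $|K\cap U_*|$ are clean. A given set of $x$ paths closes up into cycles with probability $1/\binom{|K|}x$. So the terms with $x_K=x$ contribute at most
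$$\chi_*\binom{|K\cap U_*|}x\Big/\binom{|K|}x\le\chi_*(1-L^{-4})^x.$$
The same argument applies to $\mathcal B$. The terms in which some coordinate of $\mathbf x$ or $\mathbf y$ exceeds $L^6$ therefore contribute at most $\chi_*/2$ in total.

**Gaussian comparison.** In the remaining terms, $\binom{|K|}x\ge(1+L^{-5})^{-x}|K|^x/x!$ for every class. Also, $n(\mathbf x,\mathbf y)$ is at most the coefficient of $z^{\mathbf x}w^{\mathbf y}$ in $\exp\big(\sum_{K,K'}|K\cap K'\cap U_*|\,z_Kw_{K'}\big)$.

Put $\tilde\Sigma=(1+L^{-5})\Sigma$. In the expectation below, $z$ and $w$ are independent standard complex Gaussian vectors. If $\|\tilde\Sigma\|<1$, then
$$\frac{\chi_*}2\le\sum_{\mathbf x,\mathbf y}\mathbf x!\,\mathbf y!\,\Big([z^{\mathbf x}w^{\mathbf y}]\,e^{z^\top\tilde\Sigma w}\Big)^2=\mathbb E\big|e^{z^\top\tilde\Sigma w}\big|^2=\det(I-\tilde\Sigma\tilde\Sigma^\top)^{-1}.$$
This proves the first bound, which is trivial if $\|\tilde\Sigma\|\ge1$.

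For the second bound, consider an element of $U_*$ that is a singleton in both partitions. It contributes an independent factor of at most 2 to $\chi$, and exactly 1 to $\|\Sigma\|_F^2$. So we may remove all such elements. Then
$$\Sigma_{KK'}\le\sqrt{1-L^{-4}}\ \frac{|K\cap K'\cap U_*|}{\sqrt{|K\cap U_*|\,|K'\cap U_*|}}$$
on all nonzero entries. The matrix of fractions on the right has operator norm at most 1, by Cauchy–Schwarz. Hence $\|\tilde\Sigma\|^2\le1-L^{-4}/2$, and
$$-\log\det(I-\tilde\Sigma\tilde\Sigma^\top)\le2L^4\|\tilde\Sigma\|_F^2\le L^5\|\Sigma\|_F^2.\qquad∎$$

## Appendix A. Auxiliary results

**Lemma 8** (Finner [Fin92]). *Let $f_1,\dots,f_h\ge0$ be functions of independent random variables, each of which influences at most $t$ of the functions. Then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^t)^{1/t}$.*

Taking $t=2$ shows that the number of vertices with degree pair in a given set obeys the usual Chernoff bounds with the exponent halved.

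*Proof of Lemma 1.* The estimate for $p_k$ is Stirling's formula. Regularity follows from Bernstein's inequality. Given the coloring inside $U$, the degree pairs in $U$ depend on disjoint sets of edges, so they are independent.

Fix a regular coloring and $u\in U$. Put $\lambda_\omega=nq_\omega\in[d/L,d]$ for $\omega\ne00$. The color degrees of $u$ into $U^c$ are multinomial. Consider total color degrees $g_\omega\in\lambda_\omega\pm L\sqrt{\lambda_\omega}$. By Stirling's formula, their probability is the product of the three $N(\lambda_\omega,\lambda_\omega)$ densities, with relative error
$$O\Big(\frac{L^3}{\sqrt{d/L}}+L^2q+\frac{L^2|U|}n+\frac{L\cdot L^{-10}\sqrt d}{\sqrt{d/L}}\Big)=o(L^{-8}).$$
Outside this box, both expressions have total mass $e^{-\Omega(L^2)}$.

Now sum over $g_{11}$, with $g_{10}=k-g_{11}$ and $g_{01}=l-g_{11}$. The summand is a Gaussian function of variance at least $d/(3L)$. So the sum equals the integral, with relative error $O(\sqrt{L/d})$. The integral is the bivariate density in (a). Taking $U=\{u\}$ proves (a), and general $U$ proves (b).

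For (c), we may restrict to $k,l\in\mathcal D$. The exponent in (a) is at most $-\theta(x^2+y^2)/2$, so
$$p_{kl}\le\frac C{d\sqrt\delta}(dp_kp_l)^\theta+n^{-\omega(1)}.$$
Use $\min\{1,v\}\le v^\theta$ on the first term, and sum over the at most $9L^2d$ pairs. ∎
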